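# One-sided Glivenko-Cantelli Classes: a Sharp Lower Bound and Preservation Theorems

Claude

*Autonomous unpublished manuscript*

ABSTRACT We show that for every countable class $\mathcal F$ of $P$-integrable functions and every $n$ there are majorants $f^\uparrow\ge f$ with

$$E\Big[\sup_{f\in\mathcal F}(\mathbb P_n-P)f\Big]^+\ \ge\ c\,E\sup_{f\in\mathcal F}|\mathbb P_nf^\uparrow-Pf|,$$

where $c>0$ is universal. The reverse inequality, with constant 1, holds for all majorants. We also show that the left side tends to zero if and only if $\mathcal F$ is majorized, with arbitrarily small $L_1(P)$-error, by Glivenko-Cantelli classes.

We then determine what is gained by making the hypotheses of van der Vaart and Wellner (2000) one-sided. For countable classes, and under integrability conditions, their preservation theorem survives exactly for continuous nondecreasing maps. For uniform Glivenko-Cantelli classes nothing is gained. Finally, consider a nontrivial, pointwise measurable convex model that is dominated by the true law and has uniformly integrable likelihood ratios. There the one-sided property is necessary and sufficient for their likelihood inequality to force Hellinger consistency.

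## 1. One-sided Glivenko-Cantelli Theorems.

Let $\mathbb P_n$ be the empirical measure of an i.i.d. sample $X_1,\dots,X_n$ from a law $P$ on $(\mathcal X,\mathcal A)$. Until Section 6, the classes in our results are countable subsets of $\mathcal L_1(P)$. The letter $C$ denotes a universal constant, which may change from line to line, and $\varepsilon_1,\varepsilon_2,\dots$ are independent random signs. Put

$$D_n(\mathcal F)\equiv E\Big[\sup_{f\in\mathcal F}(\mathbb P_n-P)f\Big]^+ .$$

We call $\mathcal F$ *upper Glivenko-Cantelli* (upper GC) if $D_n(\mathcal F)\to0$, and *Glivenko-Cantelli* (GC) if $E\|\mathbb P_n-P\|_{\mathcal F}\to0$. In either case the supremum is a reverse submartingale, so it also tends to zero almost surely.

The number $D_n$ is unchanged if we center the functions or adjoin the zero function. The sequence $s(m)=mD_m(\mathcal F)$, with $s(0)=0$, is subadditive, and it is nondecreasing by Jensen's inequality. Thus $\sup_f(f-Pf)$ is integrable for an upper GC class. Also, for $N$ Poisson with mean $n$,

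$$Es(N)\le s(n)\,E\lceil N/n\rceil\le2nD_n(\mathcal F).\tag{1}$$

Van der Vaart and Wellner (2000), cited below as VW, prove that continuous maps preserve GC classes, given integrable envelopes, and apply this to maximum likelihood. Their likelihood inequality (VW, Proposition 3) uses only upper deviations. This suggests asking for the upper GC property alone, which is a strictly weaker requirement.

**Example 1.** Let $P$ be uniform on $[0,1)$. Let $\mathcal S$ consist of the unions of at most $m$ dyadic intervals of length $2^{-m}$, for $m=1,2,\dots$. For each $\epsilon>0$ only finitely many of these sets have measure above $\epsilon$, so $\{-1_A:A\in\mathcal S\}$ is upper GC. On the other hand, members of $\mathcal S$ of arbitrarily small measure pick out every subset of the sample. Hence $\sup_A(\mathbb P_n-P)(A)=1$, and the Rademacher averages of the class equal $1/2$ for all $n$.

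Thus symmetrization can lose everything in the one-sided problem. The usual remedy is to choose majorants $f^\uparrow\ge f$, forming a class $\mathcal F^\uparrow$, and use

$$D_n(\mathcal F)\le E\sup_f|\mathbb P_nf^\uparrow-Pf|\le\sup_fP(f^\uparrow-f)+E\|\mathbb P_n-P\|_{\mathcal F^\uparrow}.\tag{2}$$

With $\mathcal F^\uparrow$ finite this is one-sided bracketing; see Dudley (1998). The closest earlier converse known to us is the following; see also Vapnik (1998).

**Theorem 1.** (Vapnik and Chervonenkis, 1991). A uniformly bounded, suitably measurable class is upper GC if and only if, for all $\epsilon,\delta,\eta>0$, it has majorants with $\sup_fP(f^\uparrow-f)\le\epsilon$ and

$$\lim_n n^{-1}E\log N(\delta,\mathcal F^\uparrow,L_\infty(\mathbb P_n))<\eta .$$

Theorem 1 gives no rates, and its majorants need not form a GC class. Without assuming boundedness, we show that (2) is sharp at every sample size (Theorem 3), and that an upper GC class has majorants which do form a GC class (Theorem 5). Theorem 1 is not used in the proofs.

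## 2. A Lower Bound for One-sided Suprema.

Bednorz and Martynek (2022) characterized $E\|\mathbb P_n-P\|_{\mathcal F}$ up to constants; see also Talagrand (2021). Park and Pham (2024) treat $E\sup_f\mathbb P_nf$ for nonnegative functions. Neither quantity tends to zero for the sets of Example 1, so these results do not describe $D_n$. The main external result that we need combines the Bernoulli theorem with the majorizing measure theorem.

**Theorem 2.** (Bednorz and Latała, 2014; Talagrand, 1987). Let $T\subset R^d$ be finite and $b(T)=E\max_{t\in T}\langle\varepsilon,t\rangle$. There are sets $U_m\subset R^d$ with $|U_0|=1$ and $|U_m|\le2^{2^m}$, and for each $t\in T$ a point $t'\in R^d$, such that

$$\|t-t'\|_1+\sum_{m\ge0}2^{m/2}\min_{u\in U_m}\|t'-u\|_2\le Cb(T).$$

Here is our main result.

**Theorem 3.** For every $P$, every $n$ and every countable $\mathcal F\subset\mathcal L_1(P)$ there are integrable functions $f^\uparrow\ge f$ such that

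$$E\sup_{f\in\mathcal F}|\mathbb P_nf^\uparrow-Pf|\le CD_n(\mathcal F).\tag{3}$$

Consequently $\sup_fP(f^\uparrow-f)\le CD_n(\mathcal F)$ and $E\|\mathbb P_n-P\|_{\mathcal F^\uparrow}\le2CD_n(\mathcal F)$.

**Proof.** The consequences follow from Jensen's inequality and the triangle inequality. Write $D=D_n(\mathcal F)$. If $D$ is zero or infinite, take $f^\uparrow=f$. Otherwise we may assume that $0\in\mathcal F$ and that $Pf=0$ for all $f$.

First let $\mathcal F$ be finite. Take $u_f$ from Lemma 1 below, and put

$$h_f=f-u_f,\qquad f^\uparrow=f\vee u_f=u_f+h_f^+ .$$

Lemma 1 gives $|Pu_f|\le P|h_f|\le CD$ and $D_n(\{h_f\})\le CD$. Lemma 2 then gives $E\max_f\mathbb P_nh_f^+\le CD$. Now (3) follows from

$$|\mathbb P_nf^\uparrow|\le|(\mathbb P_n-P)u_f|+|Pu_f|+\mathbb P_nh_f^+ .$$

In general, let finite classes $\mathcal F_m$ increase to $\mathcal F$. Let $w_m(x,f)$ be the difference $f^\uparrow(x)-f(x)$ constructed for $\mathcal F_m$, and let it be zero if $f\notin\mathcal F_m$. These nonnegative functions are bounded in $L_1(P\times\lambda)$, where $\lambda$ is a probability measure charging every point of $\mathcal F$. By Komlós (1967), an $L_1$-bounded sequence has a subsequence whose Cesàro means converge almost everywhere to an integrable limit. Call this limit $w\ge0$, and put $f^\uparrow=f+w(\cdot,f)$. Convexity and Fatou's lemma give (3) with the supremum restricted to any finite subclass. Monotone convergence finishes the proof. □

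**Lemma 1.** Let $\mathcal F$ be a finite class of centered functions, with $0\in\mathcal F$ and $D=D_n(\mathcal F)>0$. There are bounded functions $u_f$ such that:

(i) $P|f-u_f|\le CD$ for all $f$;

(ii) $E\max_f|(\mathbb P_n-P)u_f|\le CD$;

(iii) all the $u_f$ lie within uniform distance $CD$ of a set of at most $e^{21n}$ functions.

**Lemma 2.** For a finite class $\mathcal H$,

$$E\max_h\mathbb P_nh^+\le4D_n(\mathcal H)+4\max_hP|h| .$$

**Proof of Lemma 2.** By approximation in $L_1(P)$, we may assume that each $h$ takes a constant value $h_c$ on each cell $c$ of a finite partition. Draw a sample of Poisson size $N$ with mean $n$. Let $\xi_c$ be the number of points in $c$, minus $nP(c)$. These variables are independent and centered. We claim that

$$E\max_h\sum_c\xi_ch_c^+\le E\max_h\sum_c\xi_ch_c .\tag{4}$$

As in the contraction principle of Ledoux and Talagrand (1991), we change one cell at a time, conditioning on the others. It suffices to prove

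$$E\max_h\{A(h)+\xi h_c^+\}\le E\max_h\{A(h)+\xi h_c\}$$

for an arbitrary function $A$ and a centered variable $\xi$.

Order $\mathcal H$, and let $h(\xi)$ be the first maximizer on the left. For $\xi<\xi'$, adding the two optimality inequalities gives $h(\xi)_c^+\le h(\xi')_c^+$. If equality holds, both functions are maximizers at both points, so they coincide. Hence $h(\xi)_c$ is nondecreasing in $\xi$, and so is $h(\xi)_c\wedge0$. It follows that $E[\xi\,(h(\xi)_c\wedge0)]\ge0$. Using $h(\xi)$ as a candidate on the right proves the claim.

Put $a=\max_hP|h|$. By (1), the right side of (4) is at most $2nD_n(\mathcal H)+\sqrt n\,a$. Since $\Pr(N\ge n)\ge1/2$, the left side is at least $\frac n2E\max_h\mathbb P_nh^+-na$. □

For Lemma 1 we need a version of Theorem 2 in which the law of the index is prescribed. Prescribing this law goes back to Fernique, and the passage through sequences with a given empirical law is the lifting device of Liu (2025). We claim no novelty for Lemma 3.

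Below, $r$ ranges over $\{2^j:j\in\mathbb Z\}$. Put $\psi_r(u)=(u/r)^2\wedge1$, and for a vector $t$ put $\psi_r(t)=\sum_i\psi_r(t_i)$. Then $\psi_r(t-s)^{1/2}$ is a metric, and $\sum_rr\psi_r(t)\le4\|t\|_1$. For a finitely supported probability measure $\mu$, let

$$L_r(t;\mu)=-\log\int e^{-\psi_r(t-s)}\,d\mu(s)\ \ge0 .$$

**Lemma 3.** Let $\pi$ be a finitely supported probability measure on $R^n$. Let $b(\pi)$ be the supremum of $E\langle\varepsilon,Y\rangle$ over all couplings of $(\varepsilon_1,\dots,\varepsilon_n)$ with $Y\sim\pi$. Then

$$\sum_rr\int L_r(t;\pi)\,d\pi(t)\le Cb(\pi).$$

**Proof.** We first show that any finite $T\subset R^d$ carries probability measures $\mu_r$ with

$$\sum_rrL_r(t;\mu_r)\le Cb(T)\qquad\text{for all }t\in T.\tag{5}$$

This is trivial for a singleton. Otherwise let $B>0$ be the bound in Theorem 2. For $r>B$ let $\nu_r$ be the point mass on $U_0$. For $r\le B$ let $\nu_r=\sum_m2^{-m-1}\mathrm{Unif}(U_m)$, which gives each point of $U_m$ mass at least $\exp(-2^{m+1})$. Let $\mu_r$ be the image of $\nu_r$ under a nearest point map into $T$ for the metric $\psi_r^{1/2}$.

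Fix $t$, and let $d_m$ be the Euclidean distance from $t'$ to $U_m$, attained at $u$. The image $s$ of $u$ satisfies

$$\psi_r(t-s)\le4\psi_r(t-u)\le8\psi_r(t-t')+8d_m^2/r^2 .$$

Let $m(r)$ be the least $m$ with $d_m\le2^{m/2}r$. Then

$$L_r(t;\mu_r)\le8\psi_r(t-t')+\begin{cases}8d_0^2/r^2,&r>B,\\10\cdot2^{m(r)},&r\le B.\end{cases}$$

We have $\sum_{r>B}d_0^2/r\le2B$ and $\sum_{r\le B}r\le2B$. If $m(r)=m\ge1$, then $r<2^{-(m-1)/2}d_{m-1}$. So the sum of $r2^m$ over these $r$ is at most $4\cdot2^{(m-1)/2}d_{m-1}$. Summing over $m$ proves (5).

To prove the lemma it suffices to bound every finite sum over $r$. By continuity we may then assume that $\pi$ has rational weights. Let $N$ be a multiple of their denominators, and let $T\subset(R^n)^N$ be the set of sequences with empirical law $\pi$. A uniformly chosen block of the signs, together with the same block of the maximizer over $T$, is an admissible coupling. Hence $b(T)\le Nb(\pi)$.

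Permutations of the blocks act transitively on $T$, and $L_r$ is convex in $\mu$. By averaging, (5) therefore holds with every $\mu_r$ equal to the uniform law $\bar\mu$ on $T$.

Let $\pi$ have $q$ atoms. The standard bound $\pi^N(T)\ge(N+1)^{-q}$ gives $\bar\mu\le(N+1)^q\pi^N$. Thus, for $t\in T$,

$$L_r(t;\bar\mu)\ge N\int L_r(y;\pi)\,d\pi(y)-q\log(N+1).$$

Insert this in (5) for finitely many $r$, divide by $N$, and let $N\to\infty$. □

**Proof of Lemma 1.** *Step 1: a substitute for symmetrization.* Fix a probability measure $\pi$ on $\mathcal F$ that does not depend on the sample. Let $\pi_X$ be its image under $f\mapsto(f(X_i))_{i\le n}$. Writing $\varepsilon_i=(1+\varepsilon_i)-1$ gives

$$b(\pi_X)\le E_\varepsilon\max_f\sum_i(1+\varepsilon_i)f(X_i)-\int\sum_if(X_i)\,d\pi(f).$$

The last term has mean zero. The first involves twice the sum over a random subsample, so its mean is at most $2s(n)$. Hence

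$$Eb(\pi_X)\le2nD.\tag{6}$$

Thus the one-sided supremum does control Rademacher averages once the law of the index is fixed in advance.

Put $\Psi_r(h)=nP\psi_r(h)$, so that $\Psi_r(f-g)^{1/2}$ is a pseudometric, and let

$$K_r(f;\mu)=-\log\int e^{-\Psi_r(f-g)/2}\,d\mu(g).$$

Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $E\exp\{-\sum_i\psi_r(h(X_i))\}\le e^{-\Psi_r(h)/2}$. Lemma 3, (6) and Jensen's inequality now give a universal $C_1$ with

$$\sum_rr\int K_r(f;\pi)\,d\pi(f)\le C_1nD\qquad\text{for every }\pi.\tag{7}$$

*Step 2: nets.* The minimax step follows Bednorz and Martynek (2022). Let $r_0$ be the power of two in $(8C_1nD,16C_1nD]$, and let $r_j=2^{-j}r_0$ for $j\in\mathbb Z$. For $\pi=(\delta_0+\delta_f)/2$, the integral in (7) is at least $(\Psi_r(f)\wedge1)/8$. Therefore

$$\Psi_r(f)<1\ \text{ for }r\ge r_0,\qquad\sum_{r\ge r_0}r\Psi_r(f)\le r_0 .\tag{8}$$

Choose $J$ with $2^J\ge n+1+\log|\mathcal F|$. The expression $\int\sum_{0<j<J}r_jK_{r_j}(f;\mu)\,d\pi(f)$ is continuous, convex in $\mu$ and linear in $\pi$. By (7) and the minimax theorem there is a probability measure $\mu$ on $\mathcal F$ with

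$$\sum_{0<j<J}r_jK_{r_j}(f;\mu)\le r_0\qquad\text{for all }f .$$

For $0<j<J$ put $\ell_j(f)=\lceil K_{r_j}(f;\mu)\rceil+1$. If $\ell_j(f)=\ell$, then

$$\mu\{g:\Psi_{r_j}(f-g)\le2\ell\}\ge e^{1-\ell}-e^{-\ell}\ge e^{-\ell}.$$

Take a maximal subset of $\{f:\ell_j(f)=\ell\}$ whose distinct members satisfy $\Psi_{r_j}(f-g)>8\ell$. The corresponding balls are disjoint, so this subset has at most $e^\ell$ elements. We obtain maps $a_j:\mathcal F\to\mathcal F$ such that

$$\Psi_{r_j}(f-a_jf)\le8\ell_j(f),\qquad\#\{a_jf:\ell_j(f)=\ell\}\le e^\ell.\tag{9}$$

Put $a_jf=0$ for $j\le0$, and $\ell_0=1$. Put $a_Jf=f$ and $\ell_J=\lceil\log|\mathcal F|\rceil$. Then (9) holds for $0\le j\le J$, and

$$\sum_{j=0}^Jr_j\ell_j(f)\le5r_0 .\tag{10}$$

*Step 3: truncation.* We use adaptive truncation, as in Ossiander (1987) and Talagrand (2021). Let $\tau=\tau_f(x)$ be the least $j\in\{0,\dots,J-1\}$ with $|a_{j+1}f-a_jf|(x)>r_j$, and let $\tau=J$ if there is none. Define

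$$u_f=a_\tau f=\sum_{j=0}^{J-1}v_j,\qquad v_j=(a_{j+1}f-a_jf)1\{\tau>j\}.$$

To prove (i), put $e_i=|f-a_if|$ and $G=\sum_{-\infty<i\le J}r_i\psi_{r_i}(e_i)$. By (8)–(10), $nPG\le41r_0$. So it suffices to show that $|f-u_f|\le12G$. This is clear where $\tau=J$.

At a point with $\tau=j<J$, we have $|f-u_f|=e_j$ and $e_j+e_{j+1}>r_j$. Hence $G\ge r_j/4$, which settles the case $e_j\le3r_j$. Otherwise choose the integer $i\le j$ with $3r_i<e_j\le6r_i$. By the definition of $\tau$, $|a_jf-a_if|\le2r_i$. Thus $e_i>r_i$, and $G\ge r_i\ge e_j/6$.

To prove (ii), call a sequence $(\ell_0,a_0f,\dots,\ell_i(f),a_if)$ a *chain*, and call $\ell_0+\dots+\ell_i(f)$ its *weight*. An integer $\Lambda$ has at most $2^\Lambda$ compositions, so by (9) there are at most $e^{2\Lambda}$ chains of weight $\Lambda$.

The function $w=v_j/r_j$ is determined by the chain ending at $j+1$, whose weight we denote by $\Lambda_j$. We have $|w|\le1$ and

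$$nPw^2\le\Psi_{r_j}(a_{j+1}f-a_jf)\le16(\ell_j+\ell_{j+1})\le16\Lambda_j .$$

Since $e^u\le1+u+u^2$ for $|u|\le1$, it follows that $E\exp|n(\mathbb P_n-P)w|\le2e^{16\Lambda_j}$. Let $W$ be the maximum of $|n(\mathbb P_n-P)w|-19\Lambda_j$ over all these chains. Then

$$EW^+\le Ee^W\le2\sum_{\Lambda\ge2}e^{-\Lambda}<1 .$$

By (10), $\sum_jr_j\Lambda_j\le4\sum_ir_i\ell_i\le20r_0$. Hence $|n(\mathbb P_n-P)u_f|\le380r_0+2r_0W^+$ for all $f$, which proves (ii).

To prove (iii), let $i$ be the least integer with $2^i\ge n$. The function $\sum_{j<i}v_j$ is uniformly within $2r_0/n$ of $u_f$. By (10), it is determined by a chain of weight at most $10n$. There are at most $e^{21n}$ such chains. □

The following is a one-sided counterpart of Lemma 1 of VW.

**Corollary 1.** An $L_1(P)$-bounded upper GC class is totally bounded in $L_1(P)$, and hence uniformly integrable.

**Proof.** Center the functions. By Lemma 1(i) and (iii), any finite subset whose $L_1(P)$-distances all exceed $CD_n(\mathcal F)$ has at most $e^{21n}$ elements. Since $D_n(\mathcal F)\to0$ and the means are bounded, the result follows. □

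## 3. Preservation of the Upper Glivenko-Cantelli Property.

We write $\varphi(\mathcal F_1,\dots,\mathcal F_k)$ for the class of all $\varphi(f_1,\dots,f_k)$ with $f_j\in\mathcal F_j$. A map $\varphi:R^k\to R$ is *nondecreasing* if it is so in each variable. For Lipschitz maps, Theorem 3 shows that rates are preserved.

**Proposition 1.** If $\varphi$ is nondecreasing and $L$-Lipschitz for the Euclidean norm, then

$$D_n(\varphi(\mathcal F_1,\dots,\mathcal F_k))\le CL\sum_{j=1}^k\Big\{D_n(\mathcal F_j)+n^{-1/2}\|P\|_{\mathcal F_j}\Big\}.$$

**Proof.** Take the majorants of Theorem 3, and let $\mathcal G_j=\mathcal F_j^\uparrow\cup\{0\}$. By monotonicity,

$$(\mathbb P_n-P)\varphi(f)\le(\mathbb P_n-P)\varphi(f^\uparrow)+L\sum_jP(f_j^\uparrow-f_j).$$

Write $\mathcal R(\mathcal G)=E\sup_gn^{-1}\sum_i\varepsilon_ig(X_i)$. Symmetrization and the vector contraction inequality of Maurer (2016) give, respectively,

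$$D_n(\varphi(\mathcal G_1,\dots,\mathcal G_k))\le2\mathcal R(\varphi(\mathcal G_1,\dots,\mathcal G_k))\le2\sqrt2L\sum_j\mathcal R(\mathcal G_j).$$

By van der Vaart and Wellner (1996), Lemma 2.3.6,

$$\mathcal R(\mathcal G_j)\le2E\|\mathbb P_n-P\|_{\mathcal G_j}+n^{-1/2}\|P\|_{\mathcal G_j}.$$

Now apply the bounds of Theorem 3. □

The next theorem shows exactly which maps can be used in a one-sided version of Theorem 3 of VW.

**Theorem 4.** (a) Let $\mathcal F_1,\dots,\mathcal F_k$ be countable, $L_1(P)$-bounded upper GC classes, and let $\varphi$ be continuous and nondecreasing. Suppose that $\mathcal H=\varphi(\mathcal F_1,\dots,\mathcal F_k)$ is uniformly integrable and bounded above by an integrable function $H$. Then $\mathcal H$ is upper GC.

(b) If $\varphi$ is not both continuous and nondecreasing, there are countable, uniformly bounded upper GC classes for which $\mathcal H$ is uniformly bounded but not upper GC.

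No lower envelope is required in (a). For $L_1(P)$-bounded $\mathcal H$, both conditions on $\mathcal H$ are necessary, by Section 1 and Corollary 1.

**Proof.** (a) Let $F\ge0$ be an integrable upper bound for all the $\mathcal F_j$. Let $T_M$ truncate each coordinate to $[-M,M]$. The function

$$\varphi_M(y)=\sup_u\{\varphi(T_M(y+u))-L\|u\|_2\}$$

is bounded, nondecreasing and Lipschitz. For $L$ large it lies between $\varphi\circ T_M$ and $\varphi\circ T_M+1/M$. For $h=\varphi(f)$, put

$$h'=H\wedge(\varphi_M(f)+V),\qquad V=(|H|+\|\varphi_M\|_\infty)1\{F>M\}.$$

This is a nondecreasing Lipschitz function of $(f,H,V)$. By Proposition 1, the functions $h'$ form an upper GC class.

On $\{F\le M\}$ we have $f\le T_Mf$, and on $\{F>M\}$ we have $h'=H$. Hence $h\le h'\le H$ everywhere. Moreover $h'\le h+1/M$ outside the set

$$B_f=\{F>M\}\cup\{\min_jf_j<-M\}.$$

It follows that

$$\limsup_nD_n(\mathcal H)\le1/M+\sup_fP\{(H-h)1_{B_f}\}.$$

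As $M\to\infty$, Markov's inequality gives $\sup_fP(B_f)\to0$. The right side then tends to zero by uniform integrability.

(b) Let $P$ be uniform on $[0,1)$. Suppose first that $a\le b$ coordinatewise and $\varphi(a)>\varphi(b)$. By Example 1 the classes

$$\mathcal F_j=\{b_j-(b_j-a_j)1_A:A\in\mathcal S\}$$

are upper GC, while $D_n(\mathcal H)\ge\varphi(a)-\varphi(b)$. Only finitely many values of $\varphi$ occur, so $\mathcal H$ is bounded.

Suppose next that $\varphi$ is nondecreasing, hence locally bounded, and that $a^m\to a$ with $|\varphi(a^m)-\varphi(a)|\ge\eta>0$. Let $B_m$ be independent sets of probability $1/2$. The classes

$$\mathcal F_j=\{a_j+(a_j^m-a_j)1_{B_m}:m\ge1\}$$

are totally bounded in the uniform norm, hence GC. Almost surely there is an $m$ for which the whole sample falls where $\varphi(a+(a^m-a)1_{B_m})$ takes its larger value. Thus $D_n(\mathcal H)\ge\eta/2$. □

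## 4. Majorization by Glivenko-Cantelli Classes.

The majorants of Theorem 3 depend on $n$. We now construct majorants that satisfy the two-sided law of large numbers itself. This removes the parameters $\delta$ and $\eta$ from Theorem 1.

**Theorem 5.** For a countable class $\mathcal F\subset\mathcal L_1(P)$ the following are equivalent:

(a) $\mathcal F$ is upper GC.

(b) For every $\epsilon>0$ there is a GC class $\mathcal G=\{g_f:f\in\mathcal F\}$ with $g_f\ge f$ and $P(g_f-f)\le\epsilon$ for all $f$.

Example 1 shows that one cannot take $\epsilon=0$.

**Proof.** That (b) implies (a) follows from (2). Assume (a), center the functions, and put $F=\sup_ff^+$. Then $f\le T_Mf+(F-M)^+$. By Corollary 1, the $L_1(P)$-error in this inequality is uniformly small for large $M$. The class $T_M\mathcal F$ is upper GC by Proposition 1, and adding a fixed integrable function preserves the GC property. After an affine change, we may therefore assume that $0\le f\le1$ for all $f$.

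By Corollary 1 there are finite $\sigma$-fields $\mathcal A_1\subset\mathcal A_2\subset\cdots$ such that $f_i=E(f\mid\mathcal A_i)$ satisfies $\sup_fP|f-f_i|\le\epsilon2^{-i}$. Put

$$g_f=f\vee\sup_if_i .$$

Then $P(g_f-f)\le\epsilon$, and $g_f=\sup_if_i$ almost everywhere.

Let $\Gamma h=\sup_lE(h\mid\mathcal A_l)$ be the martingale maximal function. Fix $i$ and put $h_f=(f-f_i)^+$. Almost everywhere,

$$0\le g_f-(f_1\vee\dots\vee f_i)\le\Gamma h_f .$$

The $\mathcal A_i$-measurable functions with values in $[0,1]$ form a GC class. Therefore

$$\limsup_nE\|\mathbb P_n-P\|_{\mathcal G}\le2\limsup_nE\sup_f\mathbb P_n\Gamma h_f .$$

For the same reason $\{f-f_i\}$ is upper GC, and then so is $\{h_f\}$, by Proposition 1. Hence $\limsup_nE\sup_f\mathbb P_nh_f\le\epsilon2^{-i}$. By Lemma 4 below, the last display is at most $2(1+e^\lambda\epsilon2^{-i})/\lambda$ for every $\lambda>0$. Let $i\to\infty$, and then $\lambda\to\infty$. □

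**Lemma 4.** Let $\mathcal H$ be a countable class of functions with values in $[0,1]$. For all $n$ and all $\lambda>0$,

$$\lambda E\sup_h\mathbb P_n\Gamma h\le1+(e^\lambda-1)E\sup_h\mathbb P_nh .$$

**Proof.** For bounded $w$ and $p>1$, Jensen's inequality gives $e^{\Gamma w/p}\le\Gamma(e^{w/p})$. Apply Doob's $L_p$-inequality and let $p\to\infty$, to obtain $Pe^{\Gamma w}\le e\,Pe^w$.

We iterate this inequality over the coordinates, as in Cairoli (1970). Let $Z=\sup_h\sum_ih(X_i)$, and let $\Gamma_i$ denote $\Gamma$ acting on the $i$th variable. This operator is monotone, and it commutes with adding a function of the other variables. Hence

$$Z'\equiv\sup_h\sum_i\Gamma h(X_i)\le\Gamma_1\cdots\Gamma_nZ,$$

and so $Ee^{\lambda Z'}\le e^nEe^{\lambda Z}$.

A supremum of sums of independent $[0,1]$-valued terms is self-bounding, and therefore satisfies $\log Ee^{\lambda Z}\le(e^\lambda-1)EZ$; see Boucheron, Lugosi and Massart (2000). The lemma follows from $\lambda EZ'\le\log Ee^{\lambda Z'}$. □

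## 5. The Uniform Glivenko-Cantelli Property.

When convergence is required uniformly in $P$, the distinction between one and two sides disappears, even for rates. For countable classes, a one-sided hypothesis therefore adds nothing to Theorem 6 of VW.

**Proposition 2.** For a countable class $\mathcal F$ of bounded measurable functions,

$$\sup_PE\|\mathbb P_n-P\|_{\mathcal F}\le14\sup_PD_n(\mathcal F;P).$$

**Proof.** Adjoin $0$ to $\mathcal F$. By symmetrization, the left side is at most $2/n$ times the supremum, over points $x_i,x_i'$, of

$$\beta=E\sup_f\sum_{i=1}^n\varepsilon_i(f(x_i)-f(x_i')).$$

Let $Q$ be the empirical law of these $2n$ points, and center the functions under $Q$. Let $N_i,N_i'$ be independent Poisson variables with mean $1/2$. By (1),

$$E\sup_f\sum_i\big\{(N_i-\tfrac12)f(x_i)+(N_i'-\tfrac12)f(x_i')\big\}\le2nD_n(\mathcal F;Q).$$

Take $\varepsilon_i$ to be the sign of $N_i-N_i'$, breaking ties by a fair coin. Given $\varepsilon_i$, the two coefficients have means $c\varepsilon_i$ and $-c\varepsilon_i$, where $c=E(N_1-N_1')^+\ge e^{-1/2}/2$. Jensen's inequality gives $c\beta\le2nD_n(\mathcal F;Q)$, and $4/c<14$. □

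## 6. Nonparametric Maximum Likelihood Estimation: a converse.

Let $\mathcal P$ be a convex class of densities, and let the sample come from $P_0$, with density $p_0\in\mathcal P$. We assume that $\mathcal P$ is *pointwise measurable*: every member is the pointwise limit of a sequence from a fixed countable subclass. For bounded continuous functions of $p/p_0$, the suprema over $\mathcal P$ defining $D_n$ then reduce to that subclass, so the preceding results apply.

Let $h^2(p,q)=1-\int\sqrt{pq}$. Put $\varphi(t)=(t-1)/(t+1)$ for $t\ge0$, and $\varphi(t)=-1$ for $t<0$. Define

$$\mathcal H=\{\varphi(p/p_0):p\in\mathcal P\},\qquad B_n=\{p\in\mathcal P:\mathbb P_n\varphi(p/p_0)\ge0\}.$$

The proof of Proposition 3 of VW shows that $B_n$ contains every maximum likelihood estimator, and that $h^2(p,p_0)\le-P_0\varphi(p/p_0)$. Their Corollary 1 deduces consistency when $\mathcal H$ is GC. We now identify the weakest hypothesis under which membership in $B_n$ forces consistency, for models with uniformly integrable likelihood ratios. Put $\rho_n=\sup_{p\in B_n}h(p,p_0)$.

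**Theorem 6.** We have $E^*\rho_n^2\le D_n(\mathcal H)$. Suppose, in addition, that:

(i) every $p\in\mathcal P$ vanishes where $p_0$ does;

(ii) $\{p/p_0:p\in\mathcal P\}$ is uniformly $P_0$-integrable;

(iii) $h(q,p_0)>0$ for some $q\in\mathcal P$.

Then $\rho_n\to0$ in outer probability if and only if $\mathcal H$ is upper GC.

**Proof.** On $B_n$ we have $h^2(p,p_0)\le(\mathbb P_n-P_0)\varphi(p/p_0)$. This gives the bound and the sufficiency.

Conversely, suppose that $\rho_n\to0$. Put $V_n=\sup_p\mathbb P_n\varphi(p/p_0)\in[0,1]$, and fix $0<t<1$. Since $\varphi(y)=\tanh(\frac12\log y)$ for $y>0$,

$$\varphi((1-t)y)\ge\varphi(y)+\tfrac12\log(1-t).$$

So if $V_n>-\frac12\log(1-t)$, there is a $p$ for which both $(1-t)p+tq$ and $(1-t)p+tp_0$ lie in $B_n$. These densities are at $L_1$-distance $t\|q-p_0\|_1$, which bounds $\rho_n$ away from zero on this event. As $t$ is arbitrary, $EV_n\to0$.

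Now let $y=p/p_0$, $M\ge1$ and $u=(y\wedge M)-1$. We have $\varphi(1+v)\ge(v-v^2)/2$ for $v\ge-1$. By convexity of $\mathcal P$ and monotonicity of $\varphi$,

$$V_n\ge\mathbb P_n\varphi(1+tu)\ge\tfrac12t\,\mathbb P_nu-\tfrac12t^2M^2 .$$

By (i), $P_0u\ge-\eta_M$, where $\eta_M=\sup_pP_0(y-M)^+$. Letting $n\to\infty$ and then $t\to0$ gives

$$\limsup_nD_n(\{y\wedge M\})\le\eta_M .$$

The map $\varphi$ is nondecreasing and 2-Lipschitz, and $0\le\varphi(y)-\varphi(y\wedge M)\le2/M$. By Proposition 1,

$$\limsup_nD_n(\mathcal H)\le C\eta_M+2/M .$$

By (ii), the right side tends to zero as $M\to\infty$. □

## 7. Example: subharmonic densities.

We close with a model to which Theorem 6 applies, although the Glivenko-Cantelli hypothesis of VW fails.

**Example 2.** Let $\mathcal P$ consist of the densities on the closed unit disc in $R^2$ that extend to continuous subharmonic functions on $\{|x|<2\}$ with values in $[0,1]$. Let $p_0=1/\pi$. This class is convex, bounded and separable in the uniform norm, and it contains $(1+x_1/2)/\pi$. Thus all the assumptions of Theorem 6 hold.

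For $0<s<1$, let $p_s(x)$ be the average of an extension of $p$ over the disc of radius $s$ about $x$. Subharmonicity gives $p\le p_s$. For fixed $s$ the functions $p_s$ are uniformly bounded and uniformly Lipschitz, so they form a GC class. By Fubini's theorem, $\pi P_0(p_s-p)$ is at most the area of $\{1<|x|<1+s\}$, so $P_0(p_s-p)\le3s$. By (2), $\mathcal P$ is upper GC. By Proposition 1 so is $\mathcal H$, and hence $E^*\rho_n^2\to0$.

On the other hand, given the sample, consider

$$w_\delta(x)=\Big(1+\delta\sum_{i=1}^n\log\frac{|x-X_i|}{3}\Big)^+ .$$

On $\{|x|<2\}$ this function is continuous and subharmonic, with values in $[0,1]$. It vanishes at every $X_i$, and it tends to 1 almost everywhere as $\delta\downarrow0$. For small $\delta$ its normalization $p$ belongs to $\mathcal P$. We have $\mathbb P_n\varphi(p/p_0)=-1$, while $P_0\varphi(p/p_0)\to0$ as $\delta\downarrow0$. Therefore

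$$\|\mathbb P_n-P_0\|_{\mathcal H}\ge1\qquad\text{for every }n\text{ and every sample.}$$

## References

Bednorz, W. and Latała, R. (2014). On the boundedness of Bernoulli processes. *Ann. of Math.* **180**, 1167–1203.

Bednorz, W. and Martynek, R. (2022). The suprema of infinitely divisible processes. *Ann. Probability* **50**, 397–417.

Boucheron, S., Lugosi, G. and Massart, P. (2000). A sharp concentration inequality with applications. *Random Structures and Algorithms* **16**, 277–292.

Cairoli, R. (1970). Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, Lecture Notes in Mathematics **124**, 1–27.

Dudley, R. M. (1998). Consistency of M-estimators and one-sided bracketing. In *High Dimensional Probability*, 33–58. Birkhäuser, Basel.

Komlós, J. (1967). A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* **18**, 217–229.

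Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer, Berlin.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. Preprint.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In *Algorithmic Learning Theory*, 3–17. Springer. arXiv:1605.00251.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probability* **15**, 897–919.

Park, J. and Pham, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.* **199**, 1293–1321.

Talagrand, M. (1987). Regularity of Gaussian processes. *Acta Math.* **159**, 99–149.

Talagrand, M. (2021). *Upper and Lower Bounds for Stochastic Processes*, second edition. Springer, Cham.

Van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.

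Van der Vaart, A. W. and Wellner, J. A. (2000). Preservation theorems for Glivenko-Cantelli and uniform Glivenko-Cantelli classes. In *High Dimensional Probability II*, 115–133. Birkhäuser, Boston.

Vapnik, V. N. (1998). *Statistical Learning Theory.* Wiley, New York.

Vapnik, V. N. and Chervonenkis, A. Ya. (1991). The necessary and sufficient conditions for consistency in the empirical risk minimization method. *Pattern Recognition and Image Analysis* **1**, 283–305.
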